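# The Graphs on Which Every Ordinal Potential Polymatrix Game Has the Continuous-Time Fictitious Play Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger (2007a) proved that the pure, piecewise constant paths of Continuous-time Fictitious Play approach equilibrium in nondegenerate two-player ordinal potential games. We remove the nondegeneracy assumption and determine how far the result extends to networks of bimatrix games. These paths approach equilibrium in all ordinal potential polymatrix games on a given graph if and only if each component of the graph can be made bipartite by deleting one vertex. In particular, they do so with two or three players, whatever the payoff ties, but not always with four. For quasi-supermodular bimatrix games with diminishing returns, we replace nondegeneracy by a necessary and sufficient condition, the absence of one kind of 2×2 block. Under this condition every solution of the Best Response Dynamics approaches equilibrium as well. *JEL classification:* C72, D83.

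*Key words:* Fictitious Play; Ordinal Potential Games; Polymatrix Games; Quasi-Supermodular Games.

## 1 Introduction

In Fictitious Play, which goes back to Brown (1951), each player responds optimally to the empirical distribution of the others' past choices. A game has the *Continuous-time Fictitious Play Property* (CFPP) if these distributions, the beliefs, converge to the set of Nash equilibria along every path of Continuous-time Fictitious Play (CFP). As in Berger (2007a), a path consists of pure strategies and switches finitely often in bounded time.

Shapley (1964) showed that Fictitious Play can cycle, so convergence has to be established class by class. It holds in zero-sum games (Robinson, 1951) and in weighted potential games (Monderer and Shapley, 1996a,b); see Harris (1998) for continuous time. Both classes are defined by cardinal conditions. Berger (2007a) obtained the CFPP for bimatrix games with an *ordinal* potential, and for quasi-supermodular bimatrix games with diminishing returns. The latter result builds on Krishna (1992). Discrete-time counterparts are given in Berger (2007b, 2008), and Biggar and Shames (2025) survey the ordinal approach.

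Berger's theorem on ordinal potential games has two restrictions that the theorem on weighted potential games does not have. The first is nondegeneracy: no player may be indifferent between two strategies against a pure strategy of the opponent. This makes the potential increase strictly at each switch. With ties, play may go on switching forever at a constant potential, and Monderer and Sela (1996) showed that ties can destroy convergence even in 2×2 games.

The second restriction is to two players. Fictitious Play in networks of bimatrix games, or *polymatrix games*, has been studied by Sela (1999) and by Ewerhart and Valkanova (2020). Their convergence results rest on zero-sum or weighted potential structure, or on the bilateral games being 2×2.

Our main result deals with both restrictions. Call a graph *nearly bipartite* if each of its components can be made bipartite by deleting one vertex. We prove that every ordinal potential polymatrix game on a nearly bipartite graph has the CFPP, with no assumption on ties or on how they are broken. This covers all ordinal potential bimatrix games, all three-player ordinal potential polymatrix games, and such games with any number of players on trees, cycles and rectangular grids. On every other graph we construct a nondegenerate ordinal potential polymatrix game without the CFPP. The construction uses simultaneous switches, and it must: on any graph, paths along which the players switch one at a time approach equilibrium.

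Our second result removes nondegeneracy from Berger's other main theorem as far as this is possible. A quasi-supermodular bimatrix game with diminishing returns has the CFPP if and only if it contains no 2×2 block of adjacent strategies in which one player is completely indifferent while the other's preference strictly reverses. Viossat and Zapechelnyuk (2013) point out that Berger's theorems cover only some solutions of the differential inclusion associated with CFP. We show that, in the absence of such a block, all solutions approach equilibrium in this class. For ordinal potential games the corresponding statement is false.

Section 2 fixes notation. Section 3 proves an improvement principle that compares profiles played many switches apart. Sections 4 and 5 treat the two classes of games, Section 6 considers other kinds of paths, and Section 7 concludes. Two proofs are deferred to Appendices A and B.

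## 2 Notation and Definitions

### 2.1 Polymatrix Games and Best Responses

Let $\Gamma$ be a finite simple graph whose vertex set $V$ is the set of players. We write $w\sim v$ if $w$ and $v$ are neighbors. In a *polymatrix game on* $\Gamma$, player $v$ has a finite nonempty strategy set $S_v$. Her payoff at a profile $s\in S=\prod_v S_v$ is

$$u_v(s)=\sum_{w\sim v}A^{vw}(s_v,s_w),$$

where the $A^{vw}$ are arbitrary real matrices. If $\Gamma$ is a single edge, we obtain a bimatrix game $(A,B)$, with rows $i=1,\dots,n$, columns $j=1,\dots,m$ and payoffs $a_{ij}$, $b_{ij}$.

We write $u_v(a,s)$ for the payoff of $v$ when she uses $a$ and the others play as in $s$. The same notation is used for expected payoffs against a mixed profile $x$, and $BR_v(x)$ is the set of pure strategies maximizing $u_v(\cdot,x)$. Pure strategies are identified with unit vectors. The *Nash gap* of $x$ is $\max_{v,a}[u_v(a,x)-u_v(x)]$. It is continuous in $x$ and vanishes exactly at Nash equilibria.

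A game is *nondegenerate* if $u_v(a,s)\ne u_v(s)$ for all $v$, all $s\in S$ and all $a\neq s_v$. This is not assumed unless stated.

### 2.2 Nearly Bipartite Graphs

**Definition 1** *A graph is* nearly bipartite *if each connected component has a vertex whose deletion from that component leaves a bipartite graph.*

Equivalently, each component has a vertex lying on all of its odd cycles. Bipartite graphs, cycles, and graphs with at most three vertices are nearly bipartite. The complete graph on four vertices is not.

### 2.3 Ordinal Potential Games

**Definition 2** *An* ordinal potential *is a function $F:S\to\mathbb R$ such that, for all $v$, $a\in S_v$ and $s\in S$,*

$$\operatorname{sgn}\,[u_v(a,s)-u_v(s)]=\operatorname{sgn}\,[F(a,s_{-v})-F(s)].$$

The function $F$ need not be a sum over edges, and the bilateral games need not have potentials of their own.

An *improvement path* is a sequence of strictly profitable unilateral deviations, and an *improvement cycle* is a closed one. A nondegenerate game without improvement cycles has an ordinal potential (Monderer and Shapley, 1996a). One may take for $F(s)$ the length of a longest improvement path ending at $s$.

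### 2.4 Quasi-Supermodular Games and Diminishing Returns

For a bimatrix game, put

$$\alpha_k(j)=a_{k+1,j}-a_{kj}\quad(1\le k<n),\qquad \beta_l(i)=b_{i,l+1}-b_{il}\quad(1\le l<m),$$

and extend these functions linearly to mixed strategies.

**Definition 3** *(i) The game is* quasi-supermodular *(a QSMG) if, whenever $i<i'$ and $j<j'$, the inequality $a_{i'j}>a_{ij}$ implies $a_{i'j'}>a_{ij'}$, and $b_{ij'}>b_{ij}$ implies $b_{i'j'}>b_{i'j}$.*

*(ii) It has* diminishing returns *(DR) if $\alpha_k(j)$ is strictly decreasing in $k$ for each $j$, and $\beta_l(i)$ is strictly decreasing in $l$ for each $i$.*

**Definition 4** *Rows $k,k+1$ and columns $l,l+1$ form a* steering block *if*

$$\alpha_k(l)=\alpha_k(l+1)=0\quad\text{and}\quad\beta_l(k)<0<\beta_l(k+1),$$

*or if*

$$\beta_l(k)=\beta_l(k+1)=0\quad\text{and}\quad\alpha_k(l)<0<\alpha_k(l+1).$$

### 2.5 Fictitious Play

**Definition 5** *Let $s(t)$, $t\ge0$, be a measurable path of mixed profiles, with* beliefs

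$$x(t)=\frac1t\int_0^t s(\tau)\,d\tau .$$

*It is a* generalized CFP path *if, for every $v$ and almost every $t\geq1$, the support of $s_v(t)$ lies in $BR_v(x(t))$. It is a* CFP path *if, in addition, its values are pure profiles and its discontinuities have no finite accumulation point.*

A path *approaches equilibrium* if the distance from $x(t)$ to the set of Nash equilibria tends to zero. A game has the CFPP if all its CFP paths do so. Up to a change of time, the beliefs of generalized CFP paths are the solutions of the Best Response Dynamics of Gilboa and Matsui (1991).

Our convergence proofs establish a stronger property.

**Definition 6** *A generalized CFP path* settles *if there are a time $T$ and sets $S_v^*\subseteq S_v$ such that, for every $v$, the support of $s_v(t)$ lies in $S_v^*$ for almost all $t\ge T$, and $S_v^*\subseteq BR_v(x(t))$ for all $t\ge T$.*

**Lemma 7** *If a path settles, then the Nash gap of $x(t)$ is $O(1/t)$, with a constant depending on the path, and the path approaches equilibrium.*

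*Proof.* For $t\ge T$, the belief $x_v(t)$ puts weight at most $T/t$ outside $BR_v(x(t))$. The Nash gap is therefore at most $T/t$ times the largest payoff difference. Thus every limit point of the beliefs is an equilibrium, and compactness gives the last claim. □

## 3 A Third Improvement Principle for CFP

Fix a CFP path of a polymatrix game. Choose times $1=t_0<t_1<\cdots$ tending to infinity such that the path has a constant value $s^k$ on each interval $(t_k,t_{k+1})$. Consecutive values may coincide. We call $[t_k,t_{k+1}]$ *phase* $k$. By continuity, $s^k_v$ is a best response throughout phase $k$, including its endpoints.

Define the *score* and the *deficit* of a strategy $a\in S_v$ by

$$U_v(a,t)=\int_0^t u_v(a,s(\tau))\,d\tau,\qquad R_v(a,t)=\max_b U_v(b,t)-U_v(a,t).$$

Since payoffs are sums over neighbors, $U_v(a,t)=t\,u_v(a,x(t))$. Hence deficits are nonnegative and vanish exactly for best responses.

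For pure profiles $r$ and $s$, let

$$\Delta_v(r\mid s)=u_v(r_v,s)-u_v(s).$$

This is what $v$ gains at $s$ by adopting her strategy from $r$. For every $r$,

$$R_v(r_v,\cdot)\ \text{ is affine on phase } h,\ \text{ with slope }\ -\Delta_v(r\mid s^h). \tag{1}$$

**Definition 8** *We write $s\Rightarrow r$ if $\Delta_v(r\mid s)\ge0\ge\Delta_v(s\mid r)$ for all $v$. We write $s\approx r$ if $\Delta_v(r\mid s)=0=\Delta_v(s\mid r)$ for all $v$.*

For two players, the Improvement Principle of Monderer and Sela (1997) and the Second Improvement Principle of Berger (2007a) together say that $s^k\Rightarrow s^{k+1}$. The next lemma contains both as the case $l=k+1$. We call it the *Third Improvement Principle*.

**Lemma 9** *Let $k<l$. If $s^k\approx s^h$ and $s^h\approx s^l$ for all $h$ with $k<h<l$, then $s^k\Rightarrow s^l$.*

*Proof.* Fix $v$. By the hypothesis and (1), the deficits of $s_v^k$ and $s_v^l$ are both constant on $[t_{k+1},t_l]$. The first vanishes at $t_{k+1}$ and the second at $t_l$, so both vanish on the whole interval.

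The deficit of $s^k_v$ thus starts phase $l$ at zero. Its slope in that phase is nonnegative, which means $\Delta_v(s^k\mid s^l)\le0$. The deficit of $s_v^l$ ends phase $k$ at zero. Its slope in that phase is nonpositive, which means $\Delta_v(s^l\mid s^k)\ge0$. □

**Lemma 10** *If there is $k_0$ such that $s^k\approx s^l$ for all $k,l\ge k_0$, then the path settles.*

*Proof.* Let $k\ge k_0$. By (1), the deficit of $s^k_v$ is constant from $t_{k_0}$ on, and it is zero in phase $k$. Take $T=t_{k_0}$ and $S_v^*=\{s_v^k:k\ge k_0\}$. □

## 4 CFP in Ordinal Potential Games

The relation $s\Rightarrow r$ allows many players to change strategy, whereas an ordinal potential controls only unilateral deviations. On a nearly bipartite graph the changes can be carried out one after another so that no deviator loses.

**Lemma 11** *Let $F$ be an ordinal potential of a polymatrix game on a nearly bipartite graph. If $s\Rightarrow r$, then $F(r)\ge F(s)$. If moreover $F(r)=F(s)$, then $s\approx r$.*

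*Proof.* Partition $V$ into sets $P$, $Z$ and $Q$, where $Z$ contains one vertex of each component, and neither $P$ nor $Q$ contains two neighbors.

For $z\in Z$ and $W\subseteq V$, let $g_z(W)$ be the gain of $z$ from replacing $s_z$ by $r_z$ when her neighbors in $W$ play as in $r$ and her other neighbors play as in $s$. Each neighbor of $z$ lies in exactly one of $P$ and $Q$, and $u_z$ is a sum over neighbors. Therefore

$$g_z(P)+g_z(Q)=g_z(\emptyset)+g_z(V)=\Delta_z(r\mid s)-\Delta_z(s\mid r)\ge0. \tag{2}$$

Interchanging $P$ and $Q$ within components where necessary, we may assume $g_z(P)\ge g_z(Q)$ for all $z\in Z$. Then $g_z(P)\ge0$.

Pass from $s$ to $r$ one player at a time, moving first the players in $P$, then those in $Z$, and then those in $Q$. A player $v\in P$ moves before all her neighbors and gains $\Delta_v(r\mid s)$. A player $z\in Z$ gains $g_z(P)$. A player $v\in Q$ moves after all her neighbors and gains $-\Delta_v(s\mid r)$. All these gains are nonnegative, so $F(r)\ge F(s)$.

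Suppose that $F(r)=F(s)$. Then all these gains are zero. From $g_z(Q)\le g_z(P)=0$ and (2) we get

$$g_z(Q)=\Delta_z(r\mid s)=\Delta_z(s\mid r)=0\qquad(z\in Z).$$

Now pass from $s$ to $r$ in the order $Q$, $Z$, $P$. The gains are $\Delta_v(r\mid s)$ for $v\in Q$, zero for the players in $Z$, and $-\Delta_v(s\mid r)$ for $v\in P$. They are again nonnegative, so they too must vanish. Hence $s\approx r$. □

Applying Lemmas 9 and 11 in turn gives the first main result.

**Theorem 12** *In an ordinal potential polymatrix game on a nearly bipartite graph, every CFP path settles. In particular, the game has the CFPP.*

*Proof.* Lemma 9 gives $s^k\Rightarrow s^{k+1}$ for all $k$. By Lemma 11 the sequence $F(s^k)$ is nondecreasing. It takes finitely many values, so it is constant from some index $k_0$ on.

We show by induction on $l-k$ that $s^k\approx s^l$ whenever $k_0\le k<l$. The induction hypothesis, which is vacuous for $l-k=1$, gives $s^k\approx s^h$ and $s^h\approx s^l$ for $k<h<l$. Lemma 9 yields $s^k\Rightarrow s^l$. Since $F(s^k)=F(s^l)$, Lemma 11 yields $s^k\approx s^l$.

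The theorem now follows from Lemmas 10 and 7. □

**Corollary 13** *Every ordinal potential bimatrix game, degenerate or not, has the CFPP. So does every three-player ordinal potential polymatrix game.*

In a nondegenerate game, $s\approx r$ forces $s=r$. The paths in Theorem 12 are then eventually constant at a pure equilibrium. For a single edge this is the theorem of Berger (2007a).

CFP paths exist from every initial belief $x(1)$ in an ordinal potential polymatrix game. At time $t$, choose a profile that maximizes $F$ on $\prod_vBR_v(x(t))$. No current best response is a profitable deviation from it, so it remains optimal for a positive time. Keep it as long as possible, and then repeat the choice. When it has to be abandoned, some best response is a strictly profitable deviation from it, so the next choice has a higher potential. This can happen only finitely often.

The condition on the graph in Theorem 12 cannot be weakened.

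**Theorem 14** *If $\Gamma$ is not nearly bipartite, then some nondegenerate ordinal potential polymatrix game on $\Gamma$ does not have the CFPP. Consequently, all ordinal potential polymatrix games on a graph have the CFPP if and only if the graph is nearly bipartite.*

*Proof.* See Appendix A.

## 5 CFP in Quasi-Supermodular Games with Diminishing Returns

In this class ties can prevent convergence. As in the example of Monderer and Sela (1996), an indifferent player can move her opponent back and forth.

**Lemma 15** *A game with DR that contains a steering block does not have the CFPP.*

*Proof.* By symmetry we may assume the first alternative in Definition 4. We construct a path that stays in the block from time $0$ on. By DR, rows $k$ and $k+1$ are then always best responses.

Let $z(t)$ be the belief weight on row $k+1$, and let $\theta\in(0,1)$ be the weight at which columns $l$ and $l+1$ tie. By DR they are the only best responses at $\theta$. So there is $\epsilon>0$, with $[\theta-\epsilon,\theta+\epsilon]\subset(0,1)$, such that the unique best response is $l$ for $z\in[\theta-\epsilon,\theta)$ and $l+1$ for $z\in(\theta,\theta+\epsilon]$.

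Start with $z(1)=\theta-\epsilon$. Player 1 uses row $k+1$ until $z=\theta+\epsilon$, then row $k$ until $z=\theta-\epsilon$, and so on. Player 2 responds optimally. The quantity $t(1-z)$ is constant while $z$ rises, and $tz$ is constant while $z$ falls. Each of the four passages between $\theta$ and $\theta\pm\epsilon$ therefore multiplies $t$ by a fixed factor greater than one, and we obtain a CFP path.

Whenever $z$ reaches $\theta+\epsilon$, column $l$ has been used for at least a fixed positive fraction of the elapsed time, and it is suboptimal by a fixed positive amount. The Nash gap does not tend to zero. □

To show that there is no other obstruction, fix a generalized CFP path $(p(t),q(t))$ of a QSMG with DR, and put

$$D_k(t)=\int_0^t\alpha_k(q(\tau))\,d\tau,\qquad E_l(t)=\int_0^t\beta_l(p(\tau))\,d\tau .$$

These functions are Lipschitz. The number $D_k(t)$ is the score of row $k+1$ minus that of row $k$, and by DR it is strictly decreasing in $k$ for $t>0$. Hence

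$$\begin{aligned}
D_k(t)>0&\ \text{ implies that all optimal rows are at least } k+1,\\
D_k(t)<0&\ \text{ implies that all optimal rows are at most } k,\\
D_k(t)=0&\ \text{ implies that the optimal rows are exactly } k \text{ and } k+1.
\end{aligned}\tag{3}$$

The same holds for $E_l$ and the columns.

Call a strategy *recurrent* if, after every time, it has positive probability on a set of times of positive measure. From some time on, only recurrent strategies are used, apart from a null set of times. Let $i_0\le i_1$ be the smallest and largest recurrent rows, and $j_0\le j_1$ the smallest and largest recurrent columns.

The next lemma uses a device familiar from planar cooperative systems, the invariance of two opposite quadrants (see Hofbauer and Sigmund, 1998).

**Lemma 16** *Suppose $i_0<i_1$ and $j_0<j_1$. Then there are $k$ and $l$, with $i_0\le k<i_1$ and $j_0\le l<j_1$, such that*

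*(i) $\alpha_k(l)\le0\le\alpha_k(l+1)$ and $\beta_l(k)\le0\le\beta_l(k+1)$;*

*(ii) each of $D_k$ and $E_l$ vanishes at arbitrarily late times;*

*(iii) $D_k(t)E_l(t)=0$ for all large $t$.*

*Proof.* Consider any $k$ with $i_0\le k<i_1$. Since $i_0$ and $i_1$ are recurrent, (3) shows that $D_k$ takes both nonpositive and nonnegative values at arbitrarily late times. By continuity it has arbitrarily late zeros. The same applies to $E_l$ for $j_0\le l<j_1$, so (ii) holds for any choice of $k$ and $l$.

We have $\alpha_k(j_0)\le0$. Otherwise quasi-supermodularity would make $\alpha_k$ positive on all recurrent columns, and $D_k$ would tend to infinity.

We also have $\alpha_k(j_1)\ge0$. Otherwise $\alpha_k$ would be nonpositive on all recurrent columns and negative on $j_1$. Then $D_k$ would be eventually nonincreasing but not eventually constant, which is incompatible with arbitrarily late zeros.

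Let $\sigma(k)$ be the largest $j\in\{j_0,\dots,j_1\}$ with $\alpha_k(j)<0$, and let $\sigma(k)=j_0$ if there is none. Then $j_0\le\sigma(k)<j_1$, and by quasi-supermodularity

$$\alpha_k(j)\le0\ \text{ for } j_0\le j\le\sigma(k),\qquad \alpha_k(j)\ge0\ \text{ for }\sigma(k)<j\le j_1. \tag{4}$$

By DR the map $\sigma$ is nondecreasing. Define a nondecreasing map $\sigma'$ from $\{j_0,\dots,j_1-1\}$ to $\{i_0,\dots,i_1-1\}$ in the same way, using $\beta$. The composition $\sigma'\circ\sigma$ is a nondecreasing self-map of a finite chain, so it has a fixed point $k$. Put $l=\sigma(k)$. Then $k=\sigma'(l)$, and (i) follows from (4) and its analogue for $\beta_l$.

By (3), (4) and their analogues, for almost all large $t$,

$$\dot D_kE_l\ge0\qquad\text{and}\qquad D_k\dot E_l\ge0 .$$

The product $D_kE_l$ is thus eventually nondecreasing. It has arbitrarily late zeros, so it is eventually zero. □

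We can now prove the second main result.

**Theorem 17** *For a QSMG with DR, the following are equivalent.*

*(a) The game contains no steering block.*

*(b) Every generalized CFP path settles.*

*(c) The game has the CFPP.*

*Proof.* Lemma 7 shows that (b) implies (c), and Lemma 15 shows that (c) implies (a). Assume (a), and fix a generalized CFP path.

Suppose first that $i_0=i_1$. This row is then used at almost all large times, so by continuity it is optimal at all large times. The column scores are eventually affine in $t$, so the set of optimal columns is eventually constant. The path settles. The case $j_0=j_1$ is the same.

Otherwise take $k$ and $l$ from Lemma 16, and write $D=D_k$, $E=E_l$. Consider only times after which $DE=0$. By (3), it suffices to show that $D$ and $E$ are both eventually zero. An *excursion* of either function is a bounded open interval on which it is nonzero and at whose endpoints it vanishes. By Lemma 16(ii), each of the two functions has an excursion unless it is eventually zero.

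On an excursion of $D$ we have $E=0$, so only columns $l$ and $l+1$ are used. As $D$ both rises and falls there, Lemma 16(i) gives

$$\alpha_k(l)<0<\alpha_k(l+1). \tag{5}$$

In the same way, an excursion of $E$ implies

$$\beta_l(k)<0<\beta_l(k+1). \tag{6}$$

Near the start of a positive excursion of $D$, row $k+1$ is the only best response, by (3) and continuity. Since $E$ stays at zero, $\beta_l(k+1)=0$. Likewise, a negative excursion of $D$ implies $\beta_l(k)=0$.

Suppose that $D$ has a positive excursion. Then (5) holds and $\beta_l(k+1)=0$, so (a) gives $\beta_l(k)\neq0$. Thus $D$ has no negative excursion, and eventually $D\ge0$. Moreover (6) fails, so eventually $E=0$.

By (3), rows below $k$ are eventually unused. Since $i_0\le k$, it follows that $i_0=k$, and row $k$ is recurrent. At almost every late time at which row $k$ is used, $D=0$ and only rows $k$ and $k+1$ are used. At these times

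$$\dot E(t)=p_k(t)\,\beta_l(k)\ne0 .$$

This contradicts the fact that $E$ is eventually zero.

A negative excursion of $D$ is excluded in the same way, with rows $k$ and $k+1$ interchanged and $i_1$ in place of $i_0$. So $D$ is eventually zero. Interchanging the players shows the same for $E$. □

A nondegenerate game has no steering block. Theorem 17 therefore contains the second main theorem of Berger (2007a) and extends it to all solutions of the Best Response Dynamics.

## 6 Other Kinds of Paths in Ordinal Potential Games

The graph matters only if several players switch at the same instant.

**Theorem 18** *Consider an ordinal potential polymatrix game on an arbitrary graph. If, from some time on, at most one player switches at a time along a CFP path, then the path settles.*

*Proof.* See Appendix B.

Next consider Brown's original discrete-time process for bimatrix games, in which the players update alternately. Write $x(t)$ and $y(t)$ for the empirical distributions of the rows $i_1,\dots,i_t$ and the columns $j_1,\dots,j_t$ chosen in the first $t$ rounds. The process requires $j_t$ to be optimal against $x(t)$, and $i_{t+1}$ to be optimal against $y(t)$. Berger (2007b) proved that it converges in nondegenerate ordinal potential games. Here too nondegeneracy is unnecessary.

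**Corollary 19** *In every ordinal potential bimatrix game, the beliefs of alternating Fictitious Play converge to the set of Nash equilibria, however ties are broken.*

*Proof.* For $t\ge2$, the score of $i_{t+1}$ minus that of $i_t$ is nonpositive after round $t-1$ and nonnegative after round $t$. Hence $a_{i_{t+1}j_t}\ge a_{i_tj_t}$, and equality implies that $i_t$ is optimal against $y(t)$. Similarly $b_{i_{t+1}j_{t+1}}\ge b_{i_{t+1}j_t}$, and equality implies that $j_{t+1}$ is optimal against $x(t)$.

The potential is thus nondecreasing along $(i_t,j_t),(i_{t+1},j_t),(i_{t+1},j_{t+1}),\dots$, so both equalities hold for all large $t$. For large $t$, then, $(i_t,j_t)$ is a best response to the beliefs at both $t-1$ and $t$. The path that plays $(i_t,j_t)$ on $[t-1,t)$ is therefore a CFP path after a linear rescaling of time, and Theorem 12 applies. □

Finally, in contrast to Theorem 17, Theorem 12 does not extend to generalized paths.

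**Proposition 20** *There is a nondegenerate ordinal potential bimatrix game with a generalized CFP path that does not approach equilibrium.*

*Proof.* Take the function $f$ from Step 2 of Appendix A, with $K=5$. Both players have strategy set $\mathbb Z_5\times\{-1,1\}$. Let the numbers $\mu_{ab}$, $a,b\in\mathbb Z_5$, be distinct positive integer multiples of some $L>\max f-\min f$. At the profile $((a,\epsilon),(b,\delta))$, the payoffs are

$$f(a-b)+\epsilon\delta\mu_{ab}\qquad\text{and}\qquad f(b-a)+\epsilon\delta\mu_{ab}.$$

Every unilateral deviation changes $\epsilon\delta\mu_{ab}$ by at least $L$ in absolute value. This term is therefore an ordinal potential, and the game is nondegenerate.

Let both players choose their first coordinates as in Step 4 of Appendix A, always mixing the two signs equally. The terms in $\mu$ then contribute nothing to any score. The calculation in that step shows that this is a generalized CFP path whose beliefs return to one non-equilibrium profile at arbitrarily late times. □

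## 7 Discussion

The first two improvement principles show that an ordinal potential of a bimatrix game eventually stops increasing along a CFP path. The third determines what happens afterwards: every strategy still in use remains optimal forever. This replaces nondegeneracy, and the argument works on all nearly bipartite graphs. On every other graph, simultaneous switches can sustain a cycle. In quasi-supermodular games with diminishing returns ties can matter, but only through steering blocks.

Our results for more than two players use the additivity of payoffs over neighbors and do not cover general multi-player games. The counterexamples of Theorem 14 start from synchronized beliefs, and we make no claim that they attract nearby paths.

## A Proof of Theorem 14

The second assertion follows from the first and Theorem 12. To prove the first, fix a component of $\Gamma$ in which no vertex lies on all odd cycles. We add a cyclic game to a large exact potential game whose payoffs vanish whenever a player's neighbors all use the same strategy.

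**Step 1: Edge weights.** We find a connected non-bipartite subgraph $H$ and integer weights $\lambda_e$ on its edges with the following property.

(∗) *At each vertex of $H$, a set of incident edges of $H$ has total weight zero if and only if it is empty or consists of all of them.*

The ingredients, alternating weights on even closed walks and on linked odd cycles, are classical (see Doob, 1973).

Suppose first that the component contains two vertex-disjoint odd cycles. Let $H$ consist of these cycles and a shortest path between them. Give the edges of the path the weights $2$ and $-2$ alternately. Around each cycle use the weights $1$ and $-1$ alternately, starting at the vertex where the path is attached, with the sign opposite to that of the path edge there. Since the cycle is odd, its first and last edges get the same weight. Each vertex of degree two now sees two opposite nonzero weights, and each vertex of degree three sees $\pm(2,-1,-1)$. So (∗) holds.

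Suppose instead that any two odd cycles of the component meet. We claim that they all lie in one block, that is, in one maximal 2-connected subgraph. If not, take odd cycles $C_1$ and $C_2$ in distinct blocks $B_1$ and $B_2$. These blocks share exactly one vertex $c$. The block $B$ of any odd cycle $C$ meets both $B_1$ and $B_2$. Since blocks and cut vertices form a tree, $B$ contains $c$. For an index $i$ with $B\ne B_i$ we get $\emptyset\ne C\cap C_i\subseteq B\cap B_i=\{c\}$. Thus $c$ lies on all odd cycles, a contradiction.

Let $H$ be the block containing the odd cycles. For every vertex $v$ of $H$, the graph $H-v$ is connected and contains an odd cycle. Any two of its vertices are therefore joined in $H-v$ by a walk of even length.

Let $\Lambda$ be the rational vector space of edge weightings of $H$ that sum to zero at every vertex. Let $J$ be a nonempty proper subset of the edges at a vertex $v$, and choose edges $va\in J$ and $vb\notin J$. An even walk from $a$ to $b$ in $H-v$, together with these two edges, forms an even closed walk. Assign $1$ and $-1$ alternately along it, beginning with $va$, and add up the contributions on repeated edges. The result is an element of $\Lambda$ whose total weight on $J$ is $1$.

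So for each of the finitely many pairs $(v,J)$, the weightings with total weight zero on $J$ form a proper subspace of $\Lambda$. Choose an element outside all these subspaces and clear denominators. It satisfies (∗).

Give the players outside $H$ a single strategy, and put zero matrices on all edges outside $H$. It then suffices to construct the game on $H$. From now on, neighbors and degrees refer to $H$.

**Step 2: The game.** Let $K\ge5$ be a prime larger than the number of vertices of $H$, and put $\rho=K+1$. Define $\varphi:\mathbb Z_K\to\{-K,\dots,0\}$ by $\varphi(0)=\varphi(1)=0$ and

$$\varphi(d)=-2d\quad\Big(2\le d\le\tfrac{K-1}2\Big),\qquad \varphi(-d)=-2d-1\quad\Big(1\le d\le\tfrac{K-1}2\Big).$$

Put

$$f(d)=\rho\,\varphi(d)-\varphi(d+1).$$

If $\varphi(d)>\varphi(d')$, then $f(d)-f(d')\ge\rho-K>0$. Also $f(1)-f(0)=4$. Hence

$$f(1)>f(0)>f(-1)>f(2)>f(-2)>\dots>f\big(\tfrac{K-1}2\big)>f\big(-\tfrac{K-1}2\big), \tag{A.1}$$

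where for $K=5$ the chain ends at $f(-2)$.

Choose real numbers $\xi(a)$, $a\in\mathbb Z_K$, that are linearly independent over $\mathbb Q$. Each player has strategy set $\mathbb Z_K$ and payoff

$$u_v(s)=\sum_{w\sim v}\big[M\lambda_{vw}\,\xi(s_v)\xi(s_w)+f(s_v-s_w)\big],$$

with $M>0$ to be chosen. Let $\Phi(s)$ be the sum of $\lambda_{vw}\xi(s_v)\xi(s_w)$ over the edges $vw$ of $H$. A deviation of $v$ to $a\ne s_v$ changes $\Phi$ by

$$[\xi(a)-\xi(s_v)]\sum_{w\sim v}\lambda_{vw}\,\xi(s_w).$$

By linear independence and (∗), this is zero if and only if all neighbors of $v$ use the same strategy.

Choose $M$ so large that every unilateral deviation that changes $\Phi$ changes the deviator's payoff strictly in the same direction. If instead all neighbors of $v$ use the strategy $k$, then

$$u_v(a,s)=\deg(v)\,f(a-k)\qquad\text{for all }a. \tag{A.2}$$

Since $f$ is injective, the game is nondegenerate.

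**Step 3: The game has an ordinal potential.** It suffices to exclude improvement cycles. Suppose that one exists. Along it $\Phi$ is nondecreasing, hence constant. So whenever a player moves, all her neighbors use the same strategy, and (A.2) applies.

Every player moves during the cycle. Otherwise, since $H$ is connected, some moving player $v$ has a neighbor who stays at a fixed strategy $k$. Each move of $v$ then strictly increases $f(s_v-k)$, and she cannot return to her initial strategy.

Define the *type* of an edge $vw$ as $\max\{1,|s_v-s_w|\}$, where $|\cdot|$ denotes the cyclic distance from $0$ in $\mathbb Z_K$. By (A.1), no move in the cycle increases the type of an edge. Types are therefore constant along the cycle. All edges at $v$ have the same type when $v$ moves. Since every player moves and $H$ is connected, all edges have one common type $\gamma$ at all times.

Let $C$ be an odd cycle of $H$. Its length is less than $K$, and the successive differences of strategies around it sum to zero in $\mathbb Z_K$.

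If $\gamma\ge2$, each difference is $\pm\gamma$. Their sum is $\gamma$ times an odd integer of absolute value less than $K$. This is nonzero modulo the prime $K$, a contradiction.

If $\gamma=1$, represent the differences by $-1$, $0$ and $1$. Their sum is a multiple of $K$ of absolute value less than $K$, so it is zero. We can therefore lift the strategies on $C$ to integer *heights* that differ by at most one along each edge of $C$. When a player on $C$ moves, her two neighbors on $C$ have congruent heights differing by at most two, so they have the same height $\eta$. Since the types remain $1$, we can lift her move to one within $\{\eta-1,\eta,\eta+1\}$. By (A.1), her height strictly increases. Repeating the improvement cycle indefinitely thus sends all heights to infinity.

On the other hand, for each integer $\eta$ let $N_\eta$ be the number of edges of $C$ with both endpoints at height $\eta$. Equally many edges go up and down around $C$, and $C$ is odd. So $\sum_\eta N_\eta$ is odd, and some $N_{\eta^*}$ is odd initially. A mover's two neighbors on $C$ have equal heights, so each move changes $N_{\eta^*}$ by $0$ or $\pm2$. Hence at every stage some edge lies at height $\eta^*$. This is a contradiction.

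**Step 4: A path that does not approach equilibrium.** The beliefs will follow a Shapley polygon (cf. Gaunersdorfer and Hofbauer, 1995). For each $k\in\mathbb Z$, let all players use $k \bmod K$ on $[\rho^k,\rho^{k+1})$. To avoid an accumulation of switches at $0$, rearrange the common play on $[0,1)$ into $K$ intervals, keeping the total time spent on each strategy. This changes neither beliefs nor scores for $t\ge1$.

By (A.2), for $k\ge0$,

$$\begin{aligned}
\frac{U_v(a,\rho^k)}{(\rho-1)\deg(v)}
&=\sum_{j<k}\rho^j f(a-j)\\
&=\sum_{j<k}\big[\rho^{j+1}\varphi(a-j)-\rho^j\varphi(a-j+1)\big]
=\rho^k\,\varphi(a-k+1).
\end{aligned}$$

The best responses at time $\rho^k$ are therefore exactly $k-1$ and $k$ modulo $K$. Strategy $k$ is optimal at both ends of $[\rho^k,\rho^{k+1}]$. Scores are affine on this interval, so it is optimal throughout, and we have a CFP path.

At the times $1,\rho^K,\rho^{2K},\dots$ the beliefs are the same. They give positive weight to all $K$ strategies, of which only two are best responses. So the beliefs return to one non-equilibrium profile at arbitrarily late times, and the game does not have the CFPP. □

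## B Proof of Theorem 18

For large $k$, the profiles $s^k$ and $s^{k+1}$ differ in at most one coordinate, and Lemma 9 gives $F(s^{k+1})\ge F(s^k)$. Choose $k_0$ such that for all $k\ge k_0$ this holds and $F(s^k)$ equals a constant $c$. For $k_0\le k\le l$, put

$$X(k,l)=\prod_{v\in V}\{s_v^k,\dots,s_v^l\}.$$

We claim that $F=c$ on $X(k,l)$. This implies $s^k\approx s^l$, so the theorem will follow from Lemma 10.

The claim is clear for $l-k\le1$. Let $l-k\ge2$, and assume the claim for smaller differences. Then $F=c$ on $X(k,l-1)$ and on $X(k+1,l)$. In particular the hypothesis of Lemma 9 holds, so $s^k\Rightarrow s^l$.

Take $r\in X(k,l)$ lying in neither of the two smaller sets. Then some player $v$ switches at $t_{k+1}$, some player $w$ switches at $t_l$, and

$$r_v=s_v^k\notin\{s_v^{k+1},\dots,s_v^l\},\qquad r_w=s_w^l\notin\{s_w^k,\dots,s_w^{l-1}\}.$$

It follows that $v\ne w$. The product $X(k,l)$ differs from $X(k+1,l)$ only in the factor of $v$, and from $X(k,l-1)$ only in the factor of $w$.

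Consider the function

$$g(s)=u_v(s_v^k,s)-u_v(s_v^l,s).$$

Since $s^l_v=s^{l-1}_v$ and $F$ is constant on $X(k,l-1)$, this function vanishes on $X(k,l-1)$. It is a sum of terms that each depend on the strategy of one neighbor of $v$. Each term is therefore constant on the corresponding factor of $X(k,l-1)$. On $X(k,l)$, then, $g$ depends only on the strategy of $w$, and

$$g(r)=g(s^l)=\Delta_v(s^k\mid s^l)\le0.$$

So $v$ does not lose by deviating from $r$ to $s_v^l$. This deviation leads into $X(k+1,l)$, and hence $F(r)\le c$.

Similarly, the function $g'(s)=u_w(s_w^l,s)-u_w(s_w^k,s)$ vanishes on $X(k+1,l)$, because $s^k_w=s^{k+1}_w$. On $X(k,l)$ it depends only on the strategy of $v$, and

$$g'(r)=g'(s^k)=\Delta_w(s^l\mid s^k)\ge0.$$

So $w$ does not gain by deviating from $r$ to $s_w^k$. This deviation leads into $X(k,l-1)$, and hence $F(r)\ge c$. Thus $F(r)=c$, which completes the induction. □
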